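# Minimal Sketches for Modular Deep Learning: One Bit Suffices, One Label Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a deep modular network with $N$ units must disclose about each computation before a student can learn it efficiently. One well-chosen bit per example is enough, at any depth and under any input distribution, provided each module is learnable on its own. Raw activations are much less useful. A random $\rho$-fraction of them lets a student learn any threshold network in polynomial time, with exponent $O(1/\rho)$. Our main result is a converse. Under the Learning with Errors assumption, some threshold networks cannot be learned efficiently even if the student reads $N^{\Omega(1)}$ activations of its choice on every example. In particular, deep hierarchical models cannot be learned from one label per example, which answers a question of Daniely. Under the subexponential form of the assumption, time exponential in a power of $1/\rho$ is necessary.

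## 1 Introduction

A deep network can be very hard to learn from its inputs and outputs even when each module is easy to learn. If the teacher shows every activation, the difficulty disappears, because the student can fit the modules separately. This paper concerns the ground between these extremes: which short summaries of a computation make it learnable?

Consider a collection of annotated photographs. Each contains edges, whiskers, ears and cats, and each concept is a simple function of earlier ones. An annotator usually writes down just one of them. It is tempting to learn the concepts in order, feeding each predictor into the next. But the whisker predictor is then trained on imperfect edges, and the cat predictor on imperfect whiskers. Errors may be multiplied at every level. Can a better student avoid this? If not, what should the annotator write down?

Ghazi, Panigrahy and Wang [GPW19] proposed attaching a random sketch of the computation to each example. They showed that a teacher of constant depth can then be learned. Their sketches have dimension $\mathrm{poly}(1/w,1/\epsilon)\log^2N$, where $w$ is the weight of the objects to be recovered. Daniely [Dan26] showed that hierarchies of any depth are learnable when each example carries all its labels, and raised the case of a single positive label per example.

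For threshold networks of unrestricted depth, with $N$ inputs and $N$ units, we obtain the following picture.

| Disclosed on each example | Time to learn |
|---|---|
| One parity of the activations, possibly noisy | polynomial (Theorem 1) |
| A random $\rho$-fraction of the activations | $N^{O(1/\rho)}$ (Theorem 2) |
| $N^{\gamma}$ activations chosen by the student | superpolynomial under LWE (Theorem 3) |
| One random positive label | superpolynomial under LWE (Corollary 4) |
| A random $\rho$-fraction, $1/N\le\rho\le\log^{-C}N$ | $\exp(\rho^{-\Omega(1)})$ under subexponential LWE (Corollary 4) |

### 1.1 Potential Applications

**Model Distillation.** A neuron with a monotone activation, rounded to polynomially many levels, is an affine combination of threshold units. Theorem 1 therefore distills quantized ReLU networks of any depth from one bit per example. The sketch of [GPW19] also supports memory queries, which ours does not.

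**Partial Annotation.** The hierarchies of [Dan26] remain learnable in polynomial time when 99% of the label values are erased at random.

**Curriculum Learning.** Suppose every concept has its own noiseless data set, the right order is known, and each concept is a halfspace of the input and earlier concepts with inverse polynomial margin. Theorem 3 shows that the final concept can still be unpredictable. No efficient student avoids the compounding of errors.

### 1.2 Techniques

Our student trains each module only on the inputs where all its earlier predictions are right. Errors then add instead of multiplying. The student cannot always recognize these inputs, but it only needs averages over them, and a suitable sketch supplies those.

The lower bound builds a threshold network that decrypts its input with hard-wired keys. Ordinarily a unit that uses a key would betray it through correlations with the input. We cancel these correlations with rare *decoy* examples, on which an earlier part of the network overrides the unit. That earlier part receives its instructions in encrypted form, so it needs decoys too. We arrange that each stage is needed at most half as often as the one above it. After polynomially many stages the construction can stop.

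### 1.3 Related Work

Rivest and Sloan [RS94] learn any circuit of bounded fan-in from one gate value per example. Their student abstains whenever the surviving candidates for a gate disagree, which works because there are few candidates. Theorem 3 shows that their conclusion fails for threshold gates. Theorem 1 restores it, for all learnable modules, by changing the bit. Deng et al. [DFJPW21] study task hierarchies using the sketches of [GPW19]. Learning from complete traces is studied in [JVB+25], and hardness caused by mixing the traces of several teachers in [JMSTV26]. We have a single teacher, whose disclosed values are always correct in the lower bound.

Theorem 2 is a reduction to lossy population recovery [DRWY12, MS13], and its estimator is taken from [OSW16, PSW17].

The lower bound borrows several ideas. Probing adversaries and XOR sharing come from private circuits [ISW03], and the reduction from noise to erasure from [DDF14]. Private circuits protect a stored key by refreshing it with private randomness, whereas our teacher is stateless and deterministic. Quadratic thresholds were used for lattice decryption in [KS09]. Interpolation at perfect squares comes from dual polynomials for OR [Špa08], whose link to secret sharing appears in [BIVW16].

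### 1.4 Organization

Section 2 fixes the model and Section 3 states the results. Section 4 develops the hard teacher through prototypes. Section 5 gives the learning algorithm. The remaining proofs are in the appendices.

## 2 Preliminaries

### 2.1 Modular Deep Networks

Let $\mathcal F$ be a class of Boolean functions that is closed under permuting variables and adding unused ones. A *teacher* has an input $x\in\{0,1\}^n$ and units $h(x)=(h_1,\dots,h_N)\in\{0,1\}^N$. In some *topological order*, each unit is a function in $\mathcal F$ of $x$ and the earlier units. One unit is the output. In a *threshold network*, $\mathcal F$ is the class of halfspaces.

An example consists of an input $x$, drawn from an unknown distribution, and a sketch. The sketch is computed from $h(x)$ and fresh coins, some of which may be public. A student *learns* the teacher if, with probability $0.99$, it outputs a circuit $\hat h$ with $\Pr[\hat h(x)\ne h(x)]\le\epsilon$. We take $\epsilon\le 1/4$.

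We call $\mathcal F$ *PAC-learnable* if its members on $d$ variables can be learned from noiseless examples, under every distribution, in time $\mathrm{poly}(d,1/\epsilon)$. It is *SQ-learnable* if the learner needs only expectations of efficiently computable $[-1,1]$-valued functions of a labeled example, to inverse polynomial tolerance [Kea98]. Halfspaces on $\{0,1\}^d$ with arbitrary weights are SQ-learnable [BFKV98, DV08]. Hence so are polynomial threshold functions of constant degree.

### 2.2 Learning with Errors

The *LWE assumption* [Reg09] is the following. There are a modulus $4\le q\le\mathrm{poly}(\lambda)$ and an efficiently samplable integer error $e$, with $|e|<q/4$, such that for uniform $s\in\mathbb Z_q^\lambda$, independent samples
$$(\mathbf a,\ \langle \mathbf a,s\rangle+e \bmod q),\qquad \mathbf a\text{ uniform in }\mathbb Z_q^\lambda,$$
are indistinguishable from uniform samples.

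Here *indistinguishable* means that circuits of polynomial size have advantage $\lambda^{-\omega(1)}$. In the *subexponential* version it means that, for some $\gamma>0$, circuits of size $2^{\lambda^\gamma}$ have advantage at most $2^{-\lambda^\gamma}$. Either version gives a pseudorandom generator $G$ with the same type of security, seed length $\lambda$, and any polynomial output length [HILL99].

## 3 Overview of Results

### 3.1 Desiderata

A sketch need not let us reconstruct any activation. It is enough that it lets us score a guess on average.

**Guess Checking.** A mechanism *checks* a set $S\subseteq[N]$ with bound $B(\cdot)$ if the following holds. For every $\alpha\in(0,1)$ and $z\in\{0,1\}^S$, there is an efficiently computable function $\Gamma_{S,z}$ of the sketch and the public coins such that, for every $h$,
$$|\Gamma_{S,z}|\le B(\alpha),\qquad \big|\,\mathbb E[\Gamma_{S,z}\mid h]-\mathbf 1[h_S=z]\,\big|\le\alpha .$$

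### 3.2 The Sketching Mechanisms

Number the units in topological order. The *parity sketch* publicly draws a uniform $v\in[N]$ and a uniform $\mathbf r\in\{0,1\}^v$, and outputs
$$s_{\text{parity}}:=r_1h_1\oplus\cdots\oplus r_vh_v .$$

**Theorem 1 (One bit suffices).**

1. If $\mathcal F$ is SQ-learnable, every teacher can be learned from the parity sketch, even when the bit is flipped with known probability $\eta<1/2$. The time is $\mathrm{poly}(n,N,1/\epsilon,1/(1-2\eta))$.
2. If $\mathcal F$ is PAC-learnable, there is a noiseless one-bit sketch from which every teacher can be learned in time $\mathrm{poly}(n,N,1/\epsilon)$.

The *erasure sketch* reveals each pair $(v,h_v)$ independently with probability $\rho$.

**Theorem 2 (Graceful erasure).** If $\mathcal F$ is SQ-learnable, every teacher can be learned from the erasure sketch in time $(nN/\epsilon)^{O(1/\rho)}$. The topological order need not be known.

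### 3.3 The Limits of Raw Activations

A student with *$t$ probes* names $t$ units before each example is drawn, possibly depending on earlier examples. It then receives $x$ and the values of those units.

**Theorem 3 (Main).** Assume LWE. There is a constant $\gamma>0$ and, for every large $N$, a random pair consisting of a threshold network and an input distribution, with the following properties.

1. The network has $N$ inputs, $N$ units, a fixed public topological order, and integer weights of magnitude at most $N$.
2. Every polynomial-time student with $N^\gamma$ probes predicts the output on a fresh input with probability at most $1/2+N^{-\omega(1)}$.

Under subexponential LWE, this holds for students running in time $2^{N^\gamma}$.

**Corollary 4.** Assume LWE and fix $\delta\in(0,1)$. No polynomial-time student learns all threshold networks with polynomially bounded integer weights from the output together with any one of the following.

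1. One uniformly random unit among those with value $1$.
2. The erasure sketch with $\rho=N^{-\delta}$.
3. A linear sketch $Ph+\mathcal N(0,\eta^2I_D)$ with $D/\eta^2\le N^{1-\delta}$. Here $P\in[-N^{-1/2},N^{-1/2}]^{D\times N}$ may be chosen afresh before each example.

Under subexponential LWE there are constants $C,\gamma'>0$ such that the erasure sketch requires time $2^{\rho^{-\gamma'}}$ whenever $1/N\le\rho\le\log^{-C}N$.

After we add the inputs as labels, these networks are hierarchies in the sense of [Dan26], with degree one and polynomial coefficient norm. Thus part 1 answers the single-label question negatively. Together with Theorem 2, the last statement shows that the complexity is $\exp(\rho^{-\Theta(1)})$ throughout its range.

## 4 The Road to a Hard Teacher

We want a network that extracts a hidden bit $b$ from its input, although any few of its units reveal nothing about the keys. The prototypes below are only motivation. The construction is in Sections 4.1 and 4.2.

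Represent $\mathbb Z_q$ by $\{0,\dots,q-1\}$. Lemma 6 assigns an integer $z_s$ to each key $s$. Call a sample $(\mathbf a,y)$ *marked* if $y-\langle\mathbf a,s\rangle=z_s$ over the integers. LWE samples are never marked, while uniform samples are marked with probability at least $1/(\lambda q^2)$.

A *card* is a list of $k=\lambda^2q^2$ independent samples. An *off* card consists of LWE samples, and an *on* card of uniform ones. An on card has a mark except with probability $e^{-\lambda}$.

**Prototype A: One Card.** Encode $b$ by an on or off card, and let a unit fire at the first mark. This decodes $b$, but the firing unit is correlated with the card and exposes the key.

**Prototype B: Decoys.** Occasionally override the units with a random pattern that has the opposite correlation. With one card, such decoys must be about as common as ordinary examples. So we use $R$ cards, of which an ordinary example uses only one. A single decoy can correct all $R$ at once, and decoys become rare.

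**Last Steps: Hiding the Decoys.** The network has to be told when to override. If a few probes could isolate the decoys, the student could subtract them. We therefore spread the instruction over many *cells*, any one of which can perform the override. The cells are fed by another copy of the construction.

| Symbol | Meaning |
|---|---|
| $m=4\lambda+1$ | seeds per cell |
| $M=m^2$ | cells per stage |
| $K=M(1+m\lambda)$ | bits delivered by a stage |
| $\beta=1/(2K)$ | decoy probability |
| $H=2m^3k$ | bound on a correction term |
| $R=2\lambda H^2/\beta^2$ | cards per delivered bit |

### 4.1 Relays

A *relay* carries one bit. It has independent keys $s_1,\dots,s_R$, one for each card. Its sampler produces the cards, a vector $o\in\{0,1\}^M$ of cells to switch on, and a firing pattern $\omega\in\{0,1,\dots,k\}^R$.

Let $f_a$ be the position of the first mark on card $a$, with $f_a=1$ if there is none. Write $ie_a$ for the pattern with $\omega_a=i$ and all other entries zero.

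Define a base distribution $\mathcal B$ on $(o,\omega)$ as follows. Draw $t\in[m]$ uniformly, and draw $o$ uniformly among the vectors of weight $t^2$. Independently for each $a$, let $\omega_a$ be uniform in $[k]$ with probability $t^2/M$, and zero otherwise. Put
$$d_t=2(-1)^{t+1}\frac{\binom{2m}{m+t}}{\binom{2m}{m}},\qquad \Phi_{a,i}=\frac{m\,d_t\,M}{t^2}\Big(k\,\mathbf 1[\omega_a=i]-\mathbf 1[\omega_a\neq0]\Big),$$
$$\Psi_f=1-\frac{1-\beta}{\beta R}\sum_{a=1}^R\Phi_{a,f_a}.$$
The *decoy distribution* $\mathcal T_f$ has density with respect to $\mathcal B$ proportional to $\Psi_f$ clipped to $[0,2]$.

Given a bit $b$, the relay sampler flips a *decoy coin* that succeeds with probability $\beta$. It then uses one of three modes.

- **Silent** ($b=0$). All cards are off, $o=0$ and $\omega=0$.
- **Direct** ($b=1$, the coin fails). Draw $a\in[R]$ uniformly. Cards $1,\dots,a-1$ are off and cards $a,\dots,R$ are on. Set $o=0$ and $\omega=f_ae_a$.
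- **Decoy** ($b=1$, the coin succeeds). All cards are on, and $(o,\omega)\sim\mathcal T_f$. Here $o\ne0$.

### 4.2 The Network

There are stages $0,1,\dots,\lambda$. Stage $0$ consists of $K$ units that always output zero. Every other stage has $K$ relays and $M$ cells. All keys are independent and are drawn once, with the teacher.

**Sampling an Input.** Sampling runs from stage $\lambda$ downward. A stage receives a vector $\mathbf b\in\{0,1\}^K$ and proceeds as follows.

1. Run relay $w$ on $b_w$ for each $w\in[K]$, obtaining cards, $o^w$ and $\omega^w$. Let $o$ be the coordinatewise OR of the $o^w$.
2. Let the *message* $\mu$ list all the bits $\mathbf 1[\omega^w_a=i]$, for $w\in[K]$, $a\in[R]$, $i\in[k]$, followed by $\mathbf b$.
3. For each cell $c$ with $o_c=1$, draw uniform seeds $\sigma_{c,1},\dots,\sigma_{c,m}\in\{0,1\}^\lambda$ and set
$$p_c=\mu\oplus G(\sigma_{c,1})\oplus\cdots\oplus G(\sigma_{c,m}).$$
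If $o_c=0$, the seeds are zero and $p_c$ is uniform.
4. Put the cards and the *pads* $p_c$ into $x$. Pass the $K$-bit vector $\mathbf b'=(o_c,\sigma_{c,1},\dots,\sigma_{c,m})_{c\in[M]}$ to the stage below.

The top stage receives $(b,0,\dots,0)$ for a uniform bit $b$. Each sample on a card is written in binary, together with all pairwise products of its digits.

**The Units.** Computation runs upward. A stage reads the $K$ outputs of the stage below as $\mathbf b'$. It has four kinds of units.

- *Generator units* form a separate AND/OR/NOT circuit for each $G(\sigma_{c,r})$.
- *Unpadding units* form, for each cell $c$ and message position $\nu$, an AND/OR/NOT circuit that computes
$$Y_{c,\nu}=o_c\wedge\Big(p_{c,\nu}\oplus\bigoplus_{r}G(\sigma_{c,r})_\nu\Big)$$
from these $m+2$ bits alone.
- *Card units.* Let $(\mathbf a,y)$ be sample $i$ on card $a$ of relay $w$. Let $s$ be its key and $\nu$ its message position. The unit $\ell^w_{a,i}$ fires when
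$$L\sum_cY_{c,\nu}-\big(y-\langle\mathbf a,s\rangle-z_s\big)^2-\sum_co_c-\sum_{(a',i')<(a,i)}\ell^w_{a',i'}\ \ge\ 0. \tag{1}$$
Here the order is lexicographic and $L=\lambda^2q^4+M+Rk$.
- *Output units.* Output $w$ is the OR of all the $\ell^w_{a,i}$ and all the $Y_{c,\nu}$ for which $\nu$ is the position of $b_w$.

The square in (1) is an affine function of the input bits, with polynomially bounded integer coefficients. So this is a threshold network whose size and weights are $\mathrm{poly}(\lambda)$. Its output is the first output unit of stage $\lambda$.

## 5 Learning Modular Deep Networks via Guess Checking

**Lemma 5.** Let $\mathcal F$ be SQ-learnable. Suppose a mechanism checks, with bound $B$, either every subset of $[N]$ or every prefix of a known topological order. Then every teacher can be learned in time $\mathrm{poly}(n,N,1/\epsilon,B(\alpha))$, for some $\alpha=1/\mathrm{poly}(n,N,1/\epsilon)$.

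*Proof.* We maintain a set $S$, initially empty, and a predictor $\hat h_S$. The invariant is that the event $E=\{\hat h_S(x)=h_S(x)\}$ has probability at least $1-|S|\epsilon/N$, which exceeds $1/2$.

Fix $v\notin S$. We can answer statistical queries about the labeled example $((x,h_S),h_v)$ *conditioned on $E$*. Indeed, for any $[-1,1]$-valued $\phi$,
$$\mathbb E[\mathbf 1_E\,\phi(x,h_S,h_v)]=\sum_{b\in\{0,1\}}\mathbb E\Big[\phi(x,\hat h_S(x),b)\ \mathbf 1\big[h_{S\cup\{v\}}=(\hat h_S(x),b)\big]\Big].$$
Replacing each indicator on the right by its $\Gamma$ changes the sum by at most $2\alpha$. By Hoeffding's inequality, $O(B(\alpha)^2\alpha^{-2}\log(1/\delta))$ fresh examples estimate the new sum within $\alpha$, with probability $1-\delta$. Taking $\phi=1$ estimates $\Pr[E]$. For $\alpha\le1/12$, the ratio of the two estimates is within $24\alpha$ of the conditional expectation.

For each $v\notin S$, run the module learner with these queries and target error $\epsilon/(3N)$, stopping it at its time bound. Estimate the conditional error of its hypothesis $\hat F$ within $\epsilon/(3N)$, and accept if the estimate is at most $2\epsilon/(3N)$. In the prefix version, try only the next unit.

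Some $v$ is accepted, because the topologically first unit outside $S$ is a function in $\mathcal F$ of $(x,h_S)$. Add one accepted $v$ to $S$, with $\hat h_v(x)=\hat F(x,\hat h_S(x))$. Its error conditioned on $E$ is at most $\epsilon/N$, so the invariant is preserved.

There are $N$ rounds and polynomially many queries. Repetition and a union bound make the total failure probability at most $0.01$. ∎

## 6 Conclusion

The value of a sketch for teaching is not determined by its length. One parity makes every threshold network learnable, while polynomially many raw activations may not. Two questions remain open: the complexity for $\log^{-C}N\ll\rho\ll1$, and the complexity when all activations are shown but each is flipped with a small constant probability.

## Appendix A Technical Machinery for Relays

**Lemma 6 (Marks).** Given $s$, one can compute in polynomial time an integer $z_s$ such that no LWE sample is marked, and a uniform sample is marked with probability at least $1/(\lambda q^2)$.

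*Proof.* The integer $z=y-\langle\mathbf a,s\rangle$ lies in an interval of at most $\lambda q^2$ consecutive integers. At most $\lambda q$ of these are congruent to $\lfloor q/2\rfloor$ modulo $q$. Under a uniform sample their total probability is $1/q$. Let $z_s$ be the most likely one, which can be found by convolving the $\lambda+1$ independent summands of $z$. For an LWE sample, $z\equiv e\not\equiv\lfloor q/2\rfloor$. ∎

In particular, the square in (1) is at most $\lambda^2q^4$ on sampled inputs.

**Lemma 7 (Decoys).**

1. If $\psi(o,\omega)$ depends on at most $m-1$ coordinates, then
$$\mathbb E_{\mathcal B}[\Phi_{a,i}\,\psi]=\psi(0,ie_a)-\frac1k\sum_{i'=1}^k\psi(0,i'e_a).$$
2. For every $f\in[k]^R$, the distribution $\mathcal T_f$ is within $2^{-\Omega(\lambda)}$ of the signed measure $\Psi_f\,\mathcal B$ in $\ell_1$ distance. It can be sampled in polynomial time with error $2^{-\Omega(\lambda)}$.

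*Proof.* Let $Q$ be a polynomial of degree at most $m-1$. Then $Q(t^2)$ has degree less than $2m$ in $t$, so its finite difference of order $2m$ vanishes:
$$\sum_{t=-m}^m(-1)^t\binom{2m}{m+t}Q(t^2)=0.$$
Equivalently,
$$Q(0)=\sum_{t=1}^m d_tQ(t^2). \tag{2}$$

For $\kappa\in\{0,\dots,M\}$, let $Q_i(\kappa)$ be the mean of $\psi$ in the following experiment. The vector $o$ is uniform of weight $\kappa$, the entry $\omega_a$ is fixed to $i$, and the other entries are drawn as in $\mathcal B$ with $\kappa$ in place of $t^2$.

A given pattern on $r$ coordinates of $o$, containing $r_1$ ones, has probability $(\kappa)_{r_1}(M-\kappa)_{r-r_1}/(M)_r$, written with falling factorials. This has degree $r$ in $\kappa$. The law of each other entry of $\omega$ is affine in $\kappa$. Hence $Q_i$ is a polynomial of degree at most $m-1$, and $Q_i(0)=\psi(0,ie_a)$. By the definition of $\Phi_{a,i}$,
$$\mathbb E_{\mathcal B}[\Phi_{a,i}\psi]=\sum_{t=1}^md_t\Big(Q_i(t^2)-\frac1k\sum_{i'}Q_{i'}(t^2)\Big).$$
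Part 1 now follows from (2).

For part 2, condition on $t$. The variables $\Phi_{a,f_a}$ are independent and have mean zero. They are bounded by $H$, since $|d_t|\le2$. Thus $\mathbb E_{\mathcal B}\Psi_f=1$, and Hoeffding's inequality gives
$$\Pr_{\mathcal B}\big[\Psi_f\notin[0,2]\big]\le2\exp\!\Big(-\frac{\beta^2R}{2H^2}\Big)=2e^{-\lambda}.$$
Since $|\Psi_f-1|\le H/\beta$, clipping changes the measure by at most $2He^{-\lambda}/\beta$ in $\ell_1$. Normalizing changes it by at most the same amount.

To sample, draw from $\mathcal B$ and accept with probability half the clipped value. Each trial succeeds with probability close to $1/2$, so $\lambda$ trials suffice. ∎

## Appendix B Proofs for the Hard Teacher

The sampler assigns each unit a *nominal value*. Card and output units take their values from $\mu$. Generator and unpadding units take the values computed from $\mathbf b'$ and the pads. The units of stage $0$ take the vector passed to that stage.

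### B.1 Correctness

**Lemma 8.** With probability $1-2^{-\Omega(\lambda)}$ over the input, every unit equals its nominal value.

*Proof.* A stage that receives $\mathbf b=0$ passes down zero. Otherwise it passes down a nonzero vector only if some decoy coin succeeds, which has probability at most $\beta K=1/2$. So stage $0$ receives zero except with probability $2^{-\lambda}$. Also, the selected card of every direct relay has a mark, except with probability $\lambda Ke^{-\lambda}$.

Assume both events and induct upward. Suppose the stage below outputs $\mathbf b'$. Then the generator and unpadding units have their nominal values, and $Y_{c,\nu}=o_c\mu_\nu$.

If $o\neq0$, inequality (1) holds exactly when $\mu_\nu=1$. Output $w$ then equals $b_w$, because $b_w=0$ implies $\omega^w=0$.

If $o=0$, no relay is in decoy mode, and (1) holds exactly at the first marked sample of each relay. A silent relay has no marked sample. In a direct relay the first one is $(a,f_a)$. Again the card and output units have their nominal values. ∎

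### B.2 Simulating a Relay

We now compare oracles that an adversary queries adaptively, with the keys drawn once. In the arguments below, both the number of hybrids and the overhead of each reduction are bounded by a fixed polynomial in $\lambda$ and the number of queries. Statistical errors are $2^{-\Omega(\lambda)}$ per query. The proofs therefore cover both versions of the assumption.

The *relay oracle* takes a bit $b$ and a set $I$ of at most $m-1$ coordinates of $(o,\omega)$. It runs the relay sampler and returns the cards and those coordinates.

The *blank relay oracle* makes two changes: every card is on, and every $f_a$ is an independent uniform element of $[k]$. It uses no keys, and its cards are independent of $(b,o,\omega)$.

**Lemma 9.** The relay oracle and the blank relay oracle are indistinguishable.

*Proof.* Let $\mathcal G_r$ make both changes for cards $1,\dots,r$ only. Let $\mathcal G'_r$ be $\mathcal G_{r-1}$ with $f_r$ also replaced by an independent uniform element.

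We first compare $\mathcal G_{r-1}$ with $\mathcal G'_r$, for fixed keys and a fixed query. If $b=0$, then $f_r$ is unused. Let $b=1$, and let $\psi(u,o,\omega)\in[0,1]$ be any function of the cards $u$ and the coordinates in $I$. By Lemma 7(2), its mean in either game is, up to $2^{-\Omega(\lambda)}$,
$$\frac{1-\beta}{R}\sum_{a}\mathbb E^{(a)}\psi(u,0,f_ae_a)\ +\ \beta\,\mathbb E^{\rm on}\mathbb E_{\mathcal B}\psi\ -\ \frac{1-\beta}{R}\sum_a\mathbb E^{\rm on}\mathbb E_{\mathcal B}[\Phi_{a,f_a}\psi].$$
Here $\mathbb E^{(a)}$ averages over $(u,f)$ in direct mode with selected card $a$, and $\mathbb E^{\rm on}$ does so with all cards on.

Only the two terms with $a=r$ involve $f_r$. In both games, cards $1,\dots,r-1$ are always on. Direct mode with $a=r$ turns on the remaining cards, so $\mathbb E^{(r)}=\mathbb E^{\rm on}$. Applying Lemma 7(1) for each fixed $(u,f)$, the two terms sum to
$$\frac{1-\beta}{Rk}\sum_{i=1}^k\mathbb E^{\rm on}\psi(u,0,ie_r).$$
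This does not involve $f_r$. Hence the answers of $\mathcal G_{r-1}$ and $\mathcal G'_r$ are within $2^{-\Omega(\lambda)}$ in total variation.

In $\mathcal G'_r$, the key $s_r$ is used only to draw LWE samples for card $r$. Replacing these by uniform samples gives $\mathcal G_r$. A reduction can draw all the other keys itself, so LWE makes these two games indistinguishable. Finally, $\mathcal G_0$ is the relay oracle and $\mathcal G_R$ is the blank one. ∎

### B.3 Simulating the Network

The oracle $\mathcal O_j$ takes $\mathbf b\in\{0,1\}^K$ and a set $T$ of at most $\lambda$ units in stages $0,\dots,j$. It runs the sampler from stage $j$ downward. It returns the resulting part of $x$ and the nominal values on $T$.

**Lemma 10.** For each $j\le\lambda$, the oracle $\mathcal O_j$ is indistinguishable from a polynomial-time simulator $\mathcal S_j$ that uses no keys and has the following properties.

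1. Its cards are all on, its pads are uniform, and they are independent of one another and of $\mathbf b$.
2. It reads $\mathbf b$ only on a set $A$ of at most $2\lambda$ positions, chosen from $T$ and its own coins before any position is read.

*Proof.* For $j=0$, take $A=T$. For $j\ge1$, we modify $\mathcal O_j$ in four steps.

**Step 1: The Lower Stages.** Replace $\mathcal O_{j-1}$ by $\mathcal S_{j-1}$. This is indistinguishable by induction, since the reduction can run stage $j$ with keys of its own. The lower stages now read $\mathbf b'$ only on a set $A'$ of size at most $2\lambda$. We draw $A'$ before sampling stage $j$.

**Step 2: The Pads.** Call a seed *touched* if one of its bits is in $A'$ or one of its generator units is in $T$. At most $3\lambda<m$ seeds are touched. Choose an untouched seed $\sigma_{c,r(c)}$ in each cell $c$.

The answer depends on this seed only through $G(\sigma_{c,r(c)})$. When $o_c=1$ the seed is fresh and uniform, so we may replace this string by a uniform string $\xi_c$. A hybrid over cells and queries shows that the change is indistinguishable.

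The resulting experiment can be sampled in another order. First draw every pad $p_c$ uniformly. For $r\ne r(c)$, draw a uniform $\sigma'_{c,r}$ and put $\sigma_{c,r}=o_c\sigma'_{c,r}$. If $o_c=1$, define
$$\xi_c=p_c\oplus\mu\oplus\bigoplus_{r\ne r(c)}G(\sigma'_{c,r}).$$
Given the pads and the $\sigma'$, the required values are determined as follows.

- A bit in $A'$, or a generator unit in $T$, is determined by one $o_c$.
- An unpadding unit is determined by one $o_c$ and one $\mu_\nu$.
- A card or output unit is one $\mu_\nu$.

So we need at most $3\lambda$ coordinates of $o$ and at most $\lambda$ bits of $\mu$. Their positions are fixed before the relays are sampled.

**Step 3: The Relays.** Recall that $o_c=\bigvee_wo^w_c$, and that each message bit is determined by one $\omega^w_a$ or one $b_w$. From each relay we therefore need its cards and at most $4\lambda=m-1$ coordinates of $(o^w,\omega^w)$. This is one query to its relay oracle. By Lemma 9, we may replace the $K$ relay oracles by blank ones, one at a time. No keys remain, and property 1 holds.

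**Step 4: Reading Few Bits.** Flip the $K$ decoy coins first. More than $\lambda$ succeed with probability at most $\binom K\lambda\beta^\lambda\le2^{-\lambda}$. In that event, treat them all as failures.

Let $A$ contain every relay whose coin succeeded and every relay that owns a required message bit. Then $|A|\le2\lambda$. If $w\notin A$, then $o^w=0$ for either value of $b_w$, and nothing else about $\omega^w$ or $b_w$ is required. This gives property 2.

The simulator $\mathcal S_j$ runs $\mathcal S_{j-1}$ once and does a fixed polynomial amount of further work. Thus running times and hybrid counts add over the stages. ∎

### B.4 Proof of Theorem 3

Choose the largest $\lambda$ for which the number of inputs, the number of units and all weights are at most $N$. Then $\lambda=N^{\Omega(1)}$. Pad with unused inputs and constant units.

Consider a student with $\lambda$ probes. Answer each request $T$ by drawing a uniform bit $b$ and querying $\mathcal O_\lambda$ on $((b,0,\dots,0),T)$. Generate the test input in the same way with $T=\emptyset$, and check whether the student predicts its bit $b$.

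By Lemma 8, this experiment differs from the true learning experiment by $2^{-\Omega(\lambda)}$ per example. By Lemma 10, replacing $\mathcal O_\lambda$ with $\mathcal S_\lambda$ changes the success probability negligibly. After the replacement, the test input is independent of its bit, so the success probability is exactly $1/2$. A sufficiently small $\gamma$ gives both versions of the theorem. ∎

### B.5 Proof of Corollary 4

In each case, one probe supplies the output.

**One Label.** Add a copy of every input as a unit, and then the negation of every unit. Exactly one unit in each complementary pair has value $1$. A uniformly random positive unit is therefore obtained by probing a uniformly random pair.

**Erasure.** Take the teacher of Theorem 3 with $N'=\lfloor1/\rho\rfloor$ units, and pad it to $N$ units with zeros. The probability that at least $t$ of the original units are revealed is at most $\binom{N'}t\rho^t\le1/t!$. So probes simulate the erasure sketch with error at most $1/\lfloor N'^{\gamma}\rfloor!$ per example, at a cost of a factor $\mathrm{poly}(N)$ in time.

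If $\rho=N^{-\delta}$, time polynomial in $N$ is polynomial in $N'$, and part 2 follows. For the last statement, take $\gamma'=\gamma/2$ and $C=4/\gamma$. Then $\mathrm{poly}(N)\,2^{\rho^{-\gamma'}}\le2^{N'^\gamma}$ for large $N$, and the total simulation error tends to zero.

**Linear Sketches.** Use $N'=\lfloor N^{\delta/2}\rfloor$ units, padded with zeros. Let $h'$ be their values and $P'$ the corresponding columns of $P$. We have $N'\|P'\|^2\le DN'^2/N\le\eta^2$. The sketch can therefore be generated from $h'+\mathcal N(0,N'I)$, by applying $P'$ and adding Gaussian noise of covariance $\eta^2I-N'P'P'^{\top}$.

The laws $\mathcal N(0,N')$ and $\mathcal N(1,N')$ have total variation distance $\rho\le N'^{-1/2}$. Write each as a mixture of their common part, with weight $1-\rho$, and a remainder. We can then generate each noisy coordinate from an erasure sketch, using the common part when the unit is erased and the appropriate remainder when it is revealed. All of this sampling can be done in polynomial time to exponential accuracy. Part 2 of the corollary, applied with $N'$ units, finishes the proof. ∎

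## Appendix C Proofs for the Sketching Mechanisms

### C.1 Proof of Theorem 1

For part 1, let $s$ be the received bit. To check a guess $z$ for the prefix $[v_0]$, use
$$\Gamma=\frac{N}{1-2\eta}\,\mathbf 1[v=v_0]\,(-1)^{s+\langle\mathbf r,z\rangle}.$$
Its mean is $\mathbb E_{\mathbf r}(-1)^{\langle\mathbf r,\,h_{\le v_0}+z\rangle}=\mathbf 1[h_{\le v_0}=z]$, so Lemma 5 applies.

For part 2, publicly draw a uniform $v\in[N]$ and a uniform affine map $J:\mathbb F_2^v\to\mathbb F_2^r$. The sketch is $\mathbf 1[J(h_{\le v})=0]$. Put $p=2^{-r}$.

Learn the units in order, with the invariant and the event $E$ from Lemma 5. When learning unit $v$, keep an example if its index is $v$, its sketch is $1$, and exactly one bit $b$ satisfies $J(\hat h_{<v}(x),b)=0$. Label it with that $b$.

The values of $J$ at distinct points are pairwise independent. An input in $E$ is therefore kept with probability $p(1-p)/N$, and its label is then correct. An input outside $E$ is kept with probability at most $2p^2/N$. Since $\Pr[E]\ge1/2$, a kept example is within $4p$ in total variation of a noiseless example conditioned on $E$.

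Suppose the module learner needs $m_0$ examples to reach error $\epsilon/N$ with failure probability $1/(300N)$. Choose the smallest $r$ with $4pNm_0\le1/300$. Polynomially many draws supply all the kept examples, except with probability $1/300$. With probability $0.99$, every round then succeeds and preserves the invariant. ∎

### C.2 Proof of Theorem 2

We verify Guess Checking with the smoothed estimator of [OSW16, PSW17]. Let $\Delta$ be the number of positions where $h_S$ and $z$ differ. The number of these that are revealed is $\kappa\sim\mathrm{Bin}(\Delta,\rho)$. Let $\Lambda$ be Poisson with mean $r=2\ln(1/\alpha)$, and set
$$\Gamma=(1-1/\rho)^\kappa\,\Pr[\Lambda\ge\kappa].$$
By Markov's inequality, $|\Gamma|\le\mathbb E\rho^{-\Lambda}\le\alpha^{-2/\rho}$.

If $\Delta=0$, then $\Gamma=1$. If $\Delta\ge1$, then
$$\mathbb E\Gamma=(1-\rho)^\Delta\,\mathbb E\sum_{i\le\Lambda}(-1)^i\binom\Delta i=(1-\rho)^\Delta\,\mathbb E\Big[(-1)^\Lambda\binom{\Delta-1}{\Lambda}\Big]=(1-\rho)^\Delta e^{-r}L_{\Delta-1}(r).$$
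Here $L_d(r)=\sum_i\binom di(-r)^i/i!$ is the Laguerre polynomial. It satisfies $|L_d(r)|\le e^{r/2}$ for all $r\ge0$ [Sze75, §7.21], so $|\mathbb E\Gamma|\le\alpha$.

Every subset is therefore checked with bound $B(\alpha)=\alpha^{-2/\rho}$, and Lemma 5 gives the theorem. ∎
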